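# Polynomial stabilizability does not imply input-to-state stabilizability by static polynomial feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Sontag, an input-affine system that is globally stabilized by a smooth feedback can be made input-to-state stable (ISS) with respect to actuator disturbances by another smooth feedback. We show that this fails when "smooth" is replaced by "polynomial". A cubic system with four states and one input is globally stabilized by a cubic feedback, yet no continuous semialgebraic static feedback makes it ISS. In a family of fixed dimension and degree with two irrational parameters, no prescribed growth rate bounds the Lipschitz constants that static ISS feedback needs on large balls. Memory removes the obstruction. For every polynomial input-affine system with $n$ states and a polynomial global stabilizer, we give an explicit ISS controller with $n+1$ states. It uses the model but no Lyapunov function, and it is polynomial provided that its scalar gain state starts at a nonnegative value.

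## 1. Introduction

The theory of input-to-state stability began with a redesign theorem [14]: a smooth global stabilizer of an input-affine system can always be modified so that the closed loop tolerates bounded actuator disturbances. Among smooth feedbacks, therefore, asking for this robustness does not reduce the class of systems that can be stabilized.

Numerical design works with smaller classes of feedbacks. Chen, Bisoffi and De Persis [6] use sum-of-squares (SOS) programs to search for polynomial ISS controllers of polynomial systems, from noisy data or from a model. They observe that Sontag's redesign is polynomial when it starts from a polynomial stabilizer with a suitable polynomial Lyapunov function. Such a function need not exist [1]. Its absence does not rule out a polynomial ISS controller, since the designer may change the closed loop entirely and the resulting certificate need not be polynomial.

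We ask whether a polynomial stabilizer alone guarantees a polynomial ISS controller. The answer is negative for static feedback. It is positive for dynamic feedback with a nonnegative initial gain.

### Contribution

Theorem 4.2 gives a cubic counterexample in dimension four. Every locally Lipschitz static ISS feedback for it has Lipschitz constant above $e^{r^2/8}$ on balls of arbitrarily large radius $r$, and growth $e^{2r^2}$ suffices. Theorem 4.4 replaces the Gaussian lower bound by an arbitrary nondecreasing function, using systems of dimension 22 and degree 16 with two irrational parameters. Both results cover continuous feedback and arbitrarily small disturbances.

Theorem 4.6 gives one dynamic formula that works for every polynomially stabilizable polynomial input-affine system. Its only design parameter is a bound on the degree of the nominal closed loop. The controller is polynomial on the invariant half-space where its gain state is nonnegative, and piecewise polynomial on the whole space.

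### Related work

The ISS designs in [8, 13, 14] rely on Lyapunov functions, and [11] obtains discontinuous ISS feedback from asymptotic controllability. They do not require the controller to be algebraic. The counterexample in [7] concerns sensor disturbances, for which the smooth implication already fails.

Nonexistence of polynomial Lyapunov functions is known for globally asymptotically stable [1], homogeneous [10] and globally exponentially stable [18] polynomial fields. Those results concern certificates for one given field. Our lower bounds concern all closed loops obtainable from a plant, whatever the certificate.

Our examples exploit transient amplification, in the spirit of peaking [16]. Rational approximation was used to produce arbitrarily fast growth in algebraic differential equations in [2, 5]. We need a *complete* vector field with this behavior, which the field in [5] is not. Reversing an internal flow inside a stable polynomial system also appears in [18], for degree bounds on Lyapunov functions.

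The dynamic controller combines a model copy, as in integral sliding mode control [17], with a state-driven gain, as in [12]. Its analysis uses the principle that approximate trajectories with rapidly decaying errors are shadowed by true ones [3].

### Structure

Section 2 collects the tools and Section 3 states the problems. Section 4 contains the theorems and proofs. Section 5 applies the dynamic controller to the counterexamples, Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. Disturbances are measurable, with essential supremum $\|w\|_\infty<\infty$. GAS means globally asymptotically stable at the origin, and 0-GAS means GAS for $w=0$. A vector field is *complete* if all its solutions exist for all positive and negative times.

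A *static feedback* is a continuous map $k$ with $k(0)=0$. For $\varepsilon\in(0,1]$, its *steepness* $L_{k,\varepsilon}(r)$ is the least $L\ge1$ such that

$$
|k(x)|\le L,\qquad |k(x)-k(x')|\le\varepsilon/2\qquad\text{for all }x,x'\in\mathbb B_r\text{ with }|x-x'|\le 1/L .
$$

It is finite by uniform continuity. If $k$ is $\ell$-Lipschitz on $\mathbb B_r$, then $L_{k,\varepsilon}(r)\le\max\{1,r\ell,2\ell/\varepsilon\}$. If $k$ is semialgebraic, so is $L_{k,\varepsilon}$ by the Tarski–Seidenberg theorem. In that case $L_{k,\varepsilon}(r)$ is bounded by a power of $r$ for large $r$ [4, §2.6].

### 2.2. Auxiliary results

Consider $\dot x=\Phi(x,w)$ with $\Phi$ continuous and $\Phi(0,0)=0$.

**Definition 2.1.** The system is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every maximal solution exists on $[0,\infty)$ and satisfies $|x(t)|\le\beta(|x(0)|,t)+\gamma(\|w\|_\infty)$.

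One unbounded solution under a bounded disturbance therefore excludes ISS. Solutions that escape in finite time count as unbounded.

**Fact 2.2** ([9]). *A smooth GAS field $F$ has a smooth, positive definite, radially unbounded function $V$ with $\langle\nabla V(x),F(x)\rangle<0$ for $x\ne0$.*

**Fact 2.3** ([15, Thm. 1]). *A forward complete system with locally Lipschitz $\Phi$ is ISS if and only if it is 0-GAS and there is $\gamma\in\mathcal K$ such that all solutions satisfy $\inf_{t\ge0}|x(t)|\le\gamma(\|w\|_\infty)$.*

We use the following consequence.

**Lemma 2.4.** *Let the system be locally Lipschitz, forward complete and 0-GAS. Suppose that for each $M$ there is $\rho(M)$ such that every solution with $\|w\|_\infty\le M$ meets $\mathbb B_{\rho(M)}$. Then the system is ISS.*

*Proof.* Let $\gamma_0(M)$ be the supremum of $\inf_t|x(t)|$ over solutions with $\|w\|_\infty\le M$. It is finite and nondecreasing. Given $a>0$, there is a time $T$ at which all undisturbed solutions from $\mathbb B_{\rho(1)}$ lie in $\mathbb B_{a/2}$. By Gronwall's inequality, the disturbed solutions from that ball lie in $\mathbb B_a$ at time $T$ if $M\le1$ is small enough. Hence $\gamma_0(M)\to0$ as $M\to0$. Thus $\gamma_0$ is bounded by a class $\mathcal K$ function, and Fact 2.3 applies. ∎

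## 3. Problem formulation and motivation

Let $f$ and $g$ be polynomial with $f(0)=0$, and consider

$$
\dot x=f(x)+g(x)(u+w),\qquad x\in\mathbb R^n,\quad u,w\in\mathbb R^m. \tag{1}
$$

**Assumption 1.** There is a polynomial static feedback $k_0$ such that $F:=f+gk_0$ is GAS.

Suppose that $V$ is as in Fact 2.2 and that $-\langle\nabla V,F\rangle$ is also radially unbounded. Then $u=k_0-g^\top\nabla V$ gives

$$
\dot V\le\langle\nabla V,F\rangle+|w|^2/4,
$$

and the closed loop is ISS. If $V$ is polynomial, so is this feedback; compare [6, §3.3]. This covers every scalar system, with $V=x^2$. The following problems remove the hypothesis on $V$.

**Problem 3.1.** Does Assumption 1 imply that some polynomial static feedback makes (1) ISS? If not, how steep must a static ISS feedback be?

**Problem 3.2.** Under Assumption 1, can a dynamic ISS controller be written polynomially in terms of $f$, $g$ and $k_0$ alone?

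## 4. Main results

### 4.1. A cubic counterexample

Both counterexamples have state $x=(p,b,y)$, with $b$ and $y$ scalar, and take the form

$$
\dot p=P(p,b),\qquad \dot b=-Q(p,b)\,b+y^2,\qquad \dot y=u+w, \tag{2}
$$

where $P$ and $Q$ are polynomial. They are arranged so that along each solution

$$
Q=1+\dot\Psi\quad\text{for some }\Psi\ge0. \tag{3}
$$

Under $u=-(Q+\varphi(x))y$ with $\varphi\ge0$, the variables $c=e^\Psi b$ and $d=e^\Psi y$ satisfy

$$
\dot c=-c+e^{-\Psi}d^2,\qquad \dot d=-(1+\varphi)d+e^\Psi w,\qquad |b|\le|c|,\quad |y|\le|d|. \tag{4}
$$

For $w=0$ it follows that

$$
|y(t)|\le|d(0)|e^{-t},\qquad |b(t)|\le\big(|c(0)|+d(0)^2\big)e^{-t}. \tag{5}
$$

On the other hand, $B(t):=b(t)\exp\int_0^tQ$ is nondecreasing under every input, because $\dot B=y^2\exp\int_0^tQ$. In particular, $b\ge0$ is preserved. No controller can undo an increase of $B$, and the next lemma shows that a small disturbance can force one.

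**Lemma 4.1.** *Given $P$, $Q$ and $\varepsilon\in(0,1]$, there is $N$ with the following property. Let $k$ be a static feedback, $r\ge2$, $|p(0)|\le r$ and $b(0)\ge0$. For some piecewise constant $w$ with $|w|\le\varepsilon$, system (2) with $u=k(x)$ has either a solution that escapes in finite time, or a solution on an interval $[0,t_*]$ such that $t_*\le1/r$, $|p(t)-p(0)|\le2$ on $[0,t_*]$, and every continuation satisfies*

$$
b(t)\ge r^{-N}L_{k,\varepsilon}(r+4)^{-6}\exp\Big(-\int_0^tQ\Big)\qquad\text{for }t\ge t_*. \tag{6}
$$

*Proof.* Write $L=L_{k,\varepsilon}(r+4)$. Choose $N_0$, depending only on $P$ and $Q$, such that $A:=r^{N_0}\ge2r$ bounds $|Q|$ and $|(\dot p,\dot b)|$ on $\mathbb B_{r+4}$.

Apply $w=0$ until the first time $t_1\ge0$ at which $b\ge1$, or $|y|\le1$, or $t=1/A$. We may assume that the solution does not escape first. Before $t_1$ we have $0\le b<1$. Since $P$ and $Q$ do not depend on $y$, this gives $|p(t)-p(0)|\le1$ and $|\int_0^tQ|\le1$ on $[0,t_1]$.

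If $b(t_1)\ge1$, then $B(t_1)\ge1/e$. If $t_1=1/A$, then $|y|>1$ before $t_1$, so $B(t_1)\ge1/(eA)$. In these cases put $t_*=t_1$.

In the remaining case $|x(t_1)|\le r+3$. Put $\tau=1/(3AL^2)$ and $t_*=t_1+\tau\le2/A$. On $[t_1,t_*]$ apply $w=\varepsilon$ if $k(x(t_1))\ge0$, and $w=-\varepsilon$ otherwise. In $\mathbb B_{r+4}$ the speed is at most $A+L+1\le3AL$. The state therefore stays within $1/L$ of $x(t_1)$, so $\dot y$ has constant sign and $|\dot y|\ge\varepsilon/2$.

Thus $|y(t)|\ge(\varepsilon/2)|t-\bar t|$, where $\bar t$ minimizes $|y|$ on $[t_1,t_*]$. Since $|\int_0^tQ|\le2$ on this interval,

$$
B(t_*)\ge e^{-2}\int_{t_1}^{t_*}y^2\,dt\ge \frac{\varepsilon^2\tau^3}{48e^2}.
$$

In all cases $B(t_*)\ge r^{-N}L^{-6}$ for a suitable $N$. Monotonicity of $B$ gives (6). ∎

Now consider the following plant, in which $x_3$ reduces the damping of an oscillator:

$$
\begin{aligned}
\dot x_1&=x_2, & \dot x_3&=-(1+2x_1x_2)x_3+x_4^2,\\
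\dot x_2&=-x_1+(x_3-1)x_2,\qquad & \dot x_4&=u+w.
\end{aligned} \tag{7}
$$

**Theorem 4.2.** *System (7) has the following properties.*

1. *It satisfies Assumption 1 with $k_0(x)=-(1+2x_1x_2)x_4$.*
2. *Let $\varepsilon\in(0,1]$, and let $k$ be a static feedback with $L_{k,\varepsilon}(r)\le e^{r^2/7}$ for all large $r$. Then the closed loop has an unbounded solution with $\|w\|_\infty\le\varepsilon$. In particular, no continuous semialgebraic static feedback makes (7) ISS.*
3. *The feedback $k_1(x)=k_0(x)-(1+|x|^2)e^{x_1^2}x_4$ makes (7) ISS. Its Lipschitz constant on $\mathbb B_r$ is at most $e^{2r^2}$ for large $r$.*

*Proof.* The system has the form (2)–(3) with $p=(x_1,x_2)$, $b=x_3$, $y=x_4$ and $\Psi=x_1^2$. The equation for $p$ is linear in $p$, so $p$ cannot escape while $x_3$ is bounded. For $x_3=0$ it is Hurwitz. A quadratic Lyapunov function therefore gives $\theta\in(0,1/2)$ such that

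$$
\limsup_{t\to\infty}|x_3(t)|<\theta\quad\Longrightarrow\quad p(t)\to0. \tag{8}
$$

*Item 1.* By (5) and (8), all undisturbed solutions exist for $t\ge0$ and tend to zero. The linearization at the origin is Hurwitz, which gives stability.

*Item 2.* Call a state with $|x_1|=R$, $x_2=0$ and $x_3\ge0$ a *turning point of height $R$*. We show that from any turning point of large height $R$, some disturbance with $|w|\le\varepsilon$ produces an unbounded solution or leads to a turning point of height at least $2R$. Concatenating such disturbances proves the claim.

The first three equations of (7) are unchanged under $p\mapsto-p$, so we may assume $x_1(0)=-R$. Apply Lemma 4.1 with $r=R$, and set $w=0$ afterwards. Assume that the solution is bounded, since otherwise we are done.

While $x_1\le-1$ and $x_2\ge0$, we have $\dot x_2\ge1-x_2$. Hence $x_2\ge1-e^{-t}$, and $x_1$ increases to $-1$ at a time $t_1\le R$. For $R>4$ it crosses $[-2,-1]$ after time $t_*$. As $\int_0^tQ=t+x_1(t)^2-R^2$, inequality (6) gives during this crossing

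$$
x_3\ge R^{-N}\exp\Big(-\tfrac67(R+4)^2+R^2-R-4\Big)\ge9R,
$$

provided $R$ is large. Integrating

$$
\frac{d}{dt}(x_1+x_2)=-x_1+x_3\dot x_1 \tag{9}
$$

over $[0,t_1]$, where both terms on the right are nonnegative, yields $x_2(t_1)\ge8R$.

After $t_1$, as long as $x_1\le2R$ and $x_2\ge R$,

$$
\frac{dx_2}{dx_1}=-\frac{x_1}{x_2}+x_3-1\ge-3.
$$

Thus $x_2\ge8R-3(2R+1)>R$ until $x_1$ reaches $2R$.

If $x_2$ stayed positive forever, boundedness would make $x_3\dot x_1$ integrable. Then (9) would force $x_1+x_2\to-\infty$, a contradiction. So $x_2$ vanishes again, and its next zero is a turning point of height at least $2R$.

*Item 3.* Under $k_1$, equation (4) reads

$$
\dot d=-d-e^\Psi\big((1+|x|^2)d-w\big).
$$

Suppose that $\|w\|_\infty\le M$ and $|x|\ge\rho$ along a solution, and put $\mu=M/(1+\rho^2)$. Then $|d(t)|\le\max\{|d(0)|e^{-t},\mu\}$.

Taking $\rho=0$ shows that $d$, $c$, $x_3$ and $x_4$ are bounded along every solution, so the system is forward complete. It is 0-GAS as in item 1.

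Next take $\rho\ge1$ so large that $\mu<\theta$. By (4), a solution with $|x|\ge\rho$ at all times would satisfy $\limsup|x_4|\le\mu$ and $\limsup|x_3|\le\mu^2$. Then (8) gives $\limsup|x|<1$, a contradiction. Lemma 2.4 proves ISS. The Lipschitz bound follows by differentiating $k_1$. ∎

This answers the first part of Problem 3.1. Appending equations $\dot x_i=-x_i$ gives a counterexample in every dimension $n\ge4$.

### 4.2. No growth bound for static feedback

Gaussian growth was needed above because $\Psi=R^2$ at a state with $|p|=R$. We now make $\Psi$ arbitrarily large at states of moderate size. The following vector field generates it.

**Lemma 4.3.** *For every nondecreasing $K:[0,\infty)\to[0,\infty)$, there are a complete polynomial field $G$ of degree 6 on $\mathbb R^{17}$ and an integral curve $\chi$ of $G$ such that, for all large integers $j$,*

$$
|\chi(2\pi j)|\le7j,\qquad \int_0^{2\pi j}\nu\,|\chi(\nu)|^2\,d\nu\ge K(j)/2. \tag{10}
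$$

*The coefficients of $G$ are integers, apart from two irrational parameters.*

*Proof.* For $\alpha\in[1,2]$, let $X_\alpha$ be the following field on $\mathbb C^3\times\mathbb R\cong\mathbb R^7$, with time variable $\tau$:

$$
\zeta_1'=i\zeta_1,\quad \zeta_2'=-i\alpha\zeta_2,\quad \zeta_3'=i(\zeta_1-\alpha\zeta_2)\zeta_3,\quad \zeta_4'=\operatorname{Re}(\zeta_1\zeta_3).
$$

Every solution has $\zeta_3=Ce^{\zeta_1+\zeta_2}$ for a constant $C$. Hence

$$
\zeta_4'=\operatorname{Re}\sum_{l\ge1,\ h\ge0}a_{lh}e^{i(l-\alpha h)\tau},\qquad a_{lh}=\frac{C\,\zeta_1(0)^l\zeta_2(0)^h}{(l-1)!\,h!}. \tag{11}
$$

Put $G_\alpha=(1+\zeta_4^2)X_\alpha$.

*Step 1: $G_\alpha$ is complete for irrational $\alpha$.* We prove a special case of the Denjoy–Koksma estimate. The numbers $D(h):=\operatorname{dist}(h\alpha,\mathbb Z)$, $h\ge1$, are positive and have infimum zero. So there are infinitely many integers $H$ with $D(H)\le D(h)$ for $1\le h\le H$. For these,

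$$
\Big|\int_0^{\pm2\pi H}e^{i(l-\alpha h)\tau}\,d\tau\Big|\le2\pi h\qquad(l\ge1,\ h\ge0).
$$

Indeed, the integral vanishes for $h=0$, and the bound is trivial for $h\ge H$. Otherwise its modulus is

$$
\frac{|e^{2\pi ihH\alpha}-1|}{|l-\alpha h|}\le\frac{2\pi hD(H)}{D(h)}.
$$

Since $\sum h|a_{lh}|<\infty$, the values $\zeta_4(\pm2\pi H)$ are bounded. The derivative $\zeta_4'$ is also bounded, so $\int d\tau/(1+\zeta_4^2)$ diverges in both time directions. This integral is the time variable of $G_\alpha$, which is therefore complete.

*Step 2: choice of two frequencies.* Start at $\zeta^\circ=(1,1,1,0)$, so that all $a_{lh}>0$, and put

$$
T_\alpha(\tau)=\int_0^\tau\frac{ds}{1+\zeta_4(s)^2}.
$$

For finite $\tau$ this is continuous in $\alpha$. For rational $\alpha$, the function (11) is periodic with positive mean, so $T_\alpha(\infty)<\infty$.

We choose nondegenerate closed intervals $I_j$, rational interior points $a_j\in I_j$, and numbers $S_j\ge\max\{T_{a_j}(\infty),S_{j-1}+1\}$. Start with $S_0=0$ and $I_1=I_2=[1,2]$. Once $S_{j+1}$ is fixed, choose $I_{j+2}\subset I_j$ so close to $a_j$ that

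$$
T_\alpha\big(K(S_{j+1})\big)<S_j\qquad\text{for }\alpha\in I_{j+2}. \tag{12}
$$

We also require that $I_{j+2}$ omit the first $j$ rationals in a fixed enumeration. Take $\alpha_1$ in all intervals of odd index and $\alpha_2$ in all intervals of even index. Both are irrational.

Let $Z(T)$ be the integral curve of the product field $(G_{\alpha_1},G_{\alpha_2})$ from $(\zeta^\circ,\zeta^\circ)$. In each factor, $T\mapsto\int_0^T(1+\zeta_4^2)$ is the inverse of the corresponding $T_\alpha$, and $1+\zeta_4^2\le|Z|^2$. Thus (12) gives $\int_0^{S_j}|Z|^2\ge K(S_{j+1})$ for every $j\ge1$. Consequently,

$$
\int_0^T|Z|^2\ge K(T)\qquad\text{for }T\ge S_1. \tag{13}
$$

*Step 3: returning to the initial point.* Define $G$ on $\mathbb R^3\times\mathbb R^{14}$ by

$$
\chi_1'=1,\quad\chi_2'=-\chi_3,\quad\chi_3'=\chi_2,\quad Z'=(\chi_3+\chi_1\chi_2)\,(G_{\alpha_1},G_{\alpha_2})(Z).
$$

It has degree 6. It is complete because its last block follows a complete flow with a time argument that is finite at all times. One integral curve is

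$$
\chi(\nu)=\big(\nu,\cos\nu,\sin\nu,Z(\nu\sin\nu)\big),
$$

and $|\chi(2\pi j)|^2=4\pi^2j^2+7\le49j^2$. On $[0,2\pi j]$ the function $\nu\sin\nu$ takes every value in $[0,j]$, and its derivative has modulus at most $2\nu$. Therefore

$$
2\int_0^{2\pi j}\nu|\chi(\nu)|^2\,d\nu\ge\int_0^j|Z|^2,
$$

and (13) finishes the proof. ∎

**Theorem 4.4.** *For every nondecreasing $\Lambda:[0,\infty)\to[1,\infty)$, there is a system (1) with real coefficients, $n=22$, $m=1$, $\deg f=16$ and constant $g$ that satisfies Assumption 1 and has the following property. If $\varepsilon\in(0,1]$ and a static feedback $k$ satisfies $L_{k,\varepsilon}(r)\le\Lambda(r)$ for all large $r$, then the closed loop has an unbounded solution with $\|w\|_\infty\le\varepsilon$.*

*Proof.* Take $G$ and $\chi$ from Lemma 4.3 with $K(r)=2r+12\log\Lambda(r^8+4)$. In (2), let $p=(z,\lambda,v)\in\mathbb R^2\times\mathbb R\times\mathbb R^{17}$. With $\ell:=(b-7)z_1-z_2$, define

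$$
\begin{aligned}
\dot z_1&=(b-1)z_1-z_2,\qquad & \dot\lambda&=-\lambda,\\
\dot z_2&=z_1+(b-1)z_2, & \dot v&=-v+\ell\,\lambda^7G(v/\lambda),\\
Q&=1+\lambda^{10}z_1\ell\,|v|^2 .
\end{aligned} \tag{14}
$$

Here $\lambda^7G(v/\lambda)$ is a polynomial that vanishes at $\lambda=0$. The term of highest degree is $Qb$, of degree 16.

*Stabilizability.* The variable $\nu=\lambda^6z_1$ satisfies $\dot\nu=\lambda^6\ell$. Suppose $\lambda(0)\ne0$. By completeness, $G$ has an integral curve $\tilde\chi$, defined on $\mathbb R$, with $\tilde\chi(\nu(0))=v(0)/\lambda(0)$. Uniqueness for the $v$-equation gives, under every input,

$$
v=\lambda\tilde\chi(\nu),\qquad Q=1+\frac{d}{dt}\Psi(\nu),\qquad \Psi(\nu):=\int_0^\nu s|\tilde\chi(s)|^2\,ds\ge0. \tag{15}
$$

If $\lambda(0)=0$, then $\dot v=-v$ and (3) holds with $\Psi=0$.

Take $k_0=-Qy$ and $w=0$. By (5), $b$ and $y$ decay exponentially. Since $\frac{d}{dt}|z|=(b-1)|z|$, so do $z$ and $\nu$, and then $v$ by (15). All solutions thus exist for $t\ge0$ and tend to zero. The linearization is Hurwitz, so Assumption 1 holds.

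*An unbounded solution.* Start from $z=(R,0)$, $\lambda=1$, $v=\chi(R)$ and $b=y=0$, with $R$ large. Then $\tilde\chi=\chi$ and $b\ge0$. The amplitude $\rho:=\lambda^6|z|$ satisfies

$$
\dot\rho=(b-7)\rho,\qquad \nu=\rho\cos t.
$$

Suppose that $\rho_0:=\rho(t_0)\ge Re^{t_0}$ at a multiple $t_0$ of $2\pi$. We find a disturbance on $[t_0,t_0+2\pi]$ under which the solution escapes or $\rho(t_0+2\pi)\ge e^{2\pi}\rho_0$. Induction then proves the theorem, since $|z|\ge\rho$. As $\dot\rho\ge-7\rho$, it suffices to make $\rho$ reach $C\rho_0$ on this interval, where $C=e^{16\pi}$.

Let $j=\lfloor\rho_0/(2\pi)\rfloor$. For large $R$, the integer $j$ is large and $\rho_0\le7j$. Apply $w=0$ until the first time $t_1\in[t_0,t_0+\pi/2)$ at which $\nu=2\pi j$. If the solution has not escaped and $\rho$ has not reached $C\rho_0$, then

$$
t_0+\frac\pi2-t_1\ge\cos t_1\ge\frac1{2C},\qquad |z(t_1)|\le e^{3\pi}C\rho_0^7,\qquad |v(t_1)|\le7j.
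$$

The second bound uses $e^{t_0}\le\rho_0$, and the third uses (10). Hence $|p(t_1)|\le j^8$. Apply Lemma 4.1 at time $t_1$ with $r=j^8$, and set $w=0$ afterwards. The interval supplied by the lemma ends before $t_0+\pi/2$.

Suppose that the solution does not escape and that $\rho<C\rho_0$ on all of $[t_0,t_0+2\pi]$. On the interval of length $1/(7Cj)$ that starts at $t_0+\pi/2$, we have $|\nu|\le1$. There (6), (10) and (15) give

$$
b\ge j^{-8N}\Lambda(j^8+4)^{-6}\exp\Big(\frac{K(j)}2-\pi-\max_{|\nu|\le1}\Psi(\nu)\Big)\ge e^{j/2}.
$$

At the end of that interval,

$$
\log\frac{\rho}{\rho_0}\ge\frac{e^{j/2}}{7Cj}-7\pi>16\pi,
$$

which contradicts $\rho<C\rho_0$. ∎

Theorem 4.4 answers the second part of Problem 3.1: dimension and degree impose no bound on the required steepness. For example, let $\Lambda$ eventually dominate every finite tower of exponentials. The resulting plant has no static ISS feedback built from polynomials, $\exp$, $\sin$ and $\cos$ by finitely many sums, products and compositions.

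### 4.3. Dynamic redesign without a Lyapunov function

Return to a general system (1) under Assumption 1. Fix an integer $q\ge1$ with $2q\ge\deg F$, and put

$$
\omega(\xi)=1+|\xi|^{2q}.
$$

The preceding examples tolerate only very small errors far from the origin. Even so, an error cannot keep the state away from the origin if it decays fast enough on the time scale $\int\omega$.

**Lemma 4.5.** *Under Assumption 1, there is $R\ge2$ with the following property. No $C^1$ curve $\xi:[t_0,T)\to\mathbb R^n$, $T\le\infty$, along which $\sigma(t):=\int_{t_0}^t\omega(\xi)$ tends to infinity, satisfies for some constant $C$*

$$
|\xi|\ge R\quad\text{and}\quad|\dot\xi-F(\xi)|\le C\omega(\xi)e^{-\sigma/2}\qquad\text{on }[t_0,T).
$$

*Proof.* The field $\tilde F=F/\omega$ is GAS, with the Lyapunov function that Fact 2.2 gives for $F$. Since $\deg F\le2q$, its Jacobian tends to zero at infinity. Choose $R\ge2$ such that $\|D\tilde F(\xi)\|\le1/4$ for $|\xi|\ge R-1$.

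Suppose that such a curve exists, and use $\sigma$ as time. Then $\xi'=\tilde F(\xi)+\Delta$ with $|\Delta(\sigma)|\le Ce^{-\sigma/2}$. Choose $\sigma_1\ge0$ with $4Ce^{-\sigma_1/2}\le1$. Consider the continuous functions $h$ on $[\sigma_1,\infty)$ with $|h(\sigma)|\le4Ce^{-\sigma/2}$. They form a complete space for the distance $\sup e^{\sigma/2}|h_1-h_2|$. Define

$$
(\mathcal Th)(\sigma)=\int_\sigma^\infty\big(\Delta+\tilde F(\xi)-\tilde F(\xi+h)\big).
$$

The integrand is bounded by $2Ce^{-\sigma/2}$, so $\mathcal T$ maps this space into itself. The Jacobian bound makes $\mathcal T$ a contraction with constant $1/2$.

Its fixed point satisfies $(\xi+h)'=\tilde F(\xi+h)$. This solution of $\tilde F$ has norm at least $R-1\ge1$ forever, contradicting GAS. ∎

We now build a controller that produces this rate of decay whenever its state $\xi\in\mathbb R^n$ stays large. With a further scalar state $\eta$ and $\kappa:=1+|\eta|$, let

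$$
\begin{aligned}
\dot\xi&=F(x)+(1+|\xi|^{2q})(x-\xi),\\
\dot\eta&=-\eta+\kappa|\xi|^{2q},\\
u&=k_0(x)-\kappa^2g(x)^\top(x-\xi).
\end{aligned} \tag{16}
$$

**Theorem 4.6.** *Under Assumption 1, the closed loop (1), (16), with state $(x,\xi,\eta)\in\mathbb R^{2n+1}$, is ISS with respect to $w$. The half-space $\eta\ge0$ is forward invariant. On it $\kappa=1+\eta$, so the controller is polynomial.*

*Proof.* Invariance follows from $\dot\eta\ge-\eta$. Let $\|w\|_\infty\le M$, and put $s=x-\xi$ and $\hat w=\kappa^2g(x)^\top s$. Almost everywhere,

$$
\dot s=-\omega(\xi)s+g(x)(w-\hat w),\qquad \dot\kappa\le1-\kappa+\kappa|\xi|^{2q}, \tag{17}
$$

with equality in the second relation once $\eta\ge0$. Consequently,

$$
\frac{d}{dt}\big(\kappa^2|s|^2\big)\le-2\kappa^2|s|^2+2\hat w^\top(w-\hat w)\le-2\kappa^2|s|^2+\frac{M^2}2 ,
$$

and hence

$$
\kappa(t)|s(t)|\le e^{-t}\kappa(0)|s(0)|+M/2. \tag{18}
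$$

In particular, $s$ is bounded. Since $\dot\xi=F(\xi+s)+\omega(\xi)s$ and $\deg F\le2q$, each solution has a constant $C$ such that

$$
|\dot\xi-F(\xi)|\le C\omega(\xi)|s|,\qquad |\dot\xi|\le C\omega(\xi). \tag{19}
$$

*Step 1: forward completeness and returns to $\mathbb B_R$.* Let $[0,T)$ be the maximal interval of existence, and let $\sigma(t)=\int_0^t\omega(\xi)\ge t$. If $\sigma$ were bounded, then $T$ would be finite and (17)–(19) would bound the solution. This is impossible, so $\sigma\to\infty$.

Take $R$ from Lemma 4.5, and suppose that $|\xi|\ge R$ on some interval $[t_0,T)$. There $|\xi|^{2q}-1\ge\omega/2$. While $\eta<0$ we have $\dot\eta\ge\omega/2$, so $\eta$ eventually becomes nonnegative. From then on, $\frac{d}{dt}\log\kappa\ge\omega/2$. By (18), $|s|$ is at most a constant times $e^{-\sigma/2}$. Together with (19), this contradicts Lemma 4.5.

Thus $\xi$ lies in $\mathbb B_R$ at times arbitrarily close to $T$. Its speed is bounded in $\mathbb B_{R+1}$. If $T$ were finite, $\xi$ would therefore remain in $\mathbb B_{R+1}$ near $T$, and $\sigma$ would be bounded. Hence $T=\infty$.

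*Step 2: 0-GAS.* Take $V$ from Fact 2.2 and fix $a'>\max_{\mathbb B_R}V$. By compactness, for each $a\in(0,a')$ there is $\mu>0$ such that

$$
a\le V(\xi)\le a',\quad|s|\le\mu\qquad\Longrightarrow\qquad\frac{d}{dt}V(\xi)\le-\mu. \tag{20}
$$

For $w=0$, (18) gives $s\to0$. Step 1 and (20) then give $\limsup V(\xi)\le a$ for every such $a$. Thus $\xi\to0$ and $x\to0$, and (17) gives $\eta\to0$.

For stability, a small initial state keeps $s$ small by (18). It then keeps $\xi$ small by (20), and $|\eta|=\kappa-1$ small by (17).

*Step 3: every solution meets a ball depending only on $M$.* Fix $a$ with $\{V\le a\}\subset\mathbb B_{1/2}$, and take the corresponding $\mu$. Put

$$
\kappa_*=\max\{2,(M+1)/\mu\}.
$$

By Step 1 and (18), there is $t_1$ such that $|\xi(t_1)|\le R$ and $\kappa|s|\le M+1$ for $t\ge t_1$. From $t_1$ on, and for as long as $\kappa\ge\kappa_*$, we have $|s|\le\mu$ and hence $V(\xi)\le a'$.

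If this lasted forever, (20) would give $|\xi|\le1/2$ at all large times. Then (17) would give $\dot\kappa\le1-\frac34\kappa\le-\frac12$, which is impossible. At the first time $t\ge t_1$ with $\kappa\le\kappa_*$, we therefore have

$$
V(\xi)\le a',\qquad|s|\le M+1,\qquad|\eta|\le\kappa_*.
$$

These bounds do not depend on the initial state, so Lemma 2.4 proves ISS. ∎

Theorem 4.6 solves Problem 3.2 for $\eta(0)\ge0$, and in particular for a controller started at rest. The function $V$ and the radius $R$ occur only in the proof.

## 5. Illustration

For the cubic plant (7), take $q=2$ and $\eta(0)\ge0$. With $F$ the closed-loop field of Theorem 4.2, item 1, controller (16) becomes

$$
\begin{aligned}
\dot\xi&=F(x)+(1+|\xi|^4)(x-\xi),\\
\dot\eta&=-\eta+(1+\eta)|\xi|^4,\\
u&=-(1+2x_1x_2)x_4-(1+\eta)^2(x_4-\xi_4).
\end{aligned}
$$

This controller of degree five achieves ISS, which no static polynomial of any degree does. For the plants of Theorem 4.4, the choice $q=8$ gives a controller of degree 17 with 23 states, however fast $\Lambda$ grows.

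## 6. Discussion

### 6.1. Consequences for SOS design

The design theorems for actuator disturbances in [6] return a static polynomial feedback that makes the true plant ISS. For (7), their hypotheses therefore cannot be met at any degree, with any amount of data, or with the exact model. Allowing nonpolynomial Lyapunov or comparison functions would not help, because the obstruction lies in the class of feedbacks.

### 6.2. Comparison between the static and dynamic results

a) The lower bounds assume continuous feedback and do not cover sliding mode control. They say that the steepness of an ISS feedback exceeds the stated bound at arbitrarily large radii, not at every large radius.

b) Controller (16) needs exact knowledge of $f$ and $g$. The theorem gives no explicit ISS gain and no polynomial bound on the transients of $\eta$ or $u$.

c) The absolute value in $\kappa$ matters only when $\eta(0)<0$. We have not shown that a controller which is polynomial on its whole state space can always achieve ISS from all of its initial states.

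## 7. Conclusion

Sontag's redesign theorem fails for static polynomial feedback in every dimension $n\ge4$. In one fixed dimension and degree, no growth bound on continuous static feedback restores it. A dynamic redesign always exists, and it is polynomial when its gain state starts nonnegative.

The static question remains open here for dimensions two and three and for quadratic plants. It also remains to decide whether the sign condition on the initial gain can be removed.
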